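# Sampling Product Graphs at the Limits of Efficient Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of nodes from the factors of a product graph under the frame potential criterion. The known general guarantees concern the *reduction* in frame potential: greedy selection attains $1/2$ of the best reduction, and continuous greedy attains $1-1/e$. We give a randomized polynomial-time design that attains $0.942$, and show that attaining $0.944$ is Unique-Games-hard. For two factors, the same design has a frame potential at most $4$ times the minimum, and every smaller constant is NP-hard to guarantee. For $R$ factors, the ratio $0.942$ is unchanged and the optimal constant is $2^R$.

**Index Terms:** Frame potential, graph signal processing, hardness of approximation, product graphs, sparse sampling.

## 1. Introduction

Data indexed by several domains, such as sensors and time instants, or users and movies, can be modeled as a signal on a product graph. Ortiz-Jiménez, Coutino, Chepuri and Leus [1] proposed to sample such a signal by choosing nodes in each factor, with the frame potential [2] as the cost. Their main theorem states that the reduction in frame potential obtained by discarding nodes is normalized, monotone and submodular. A greedy algorithm therefore attains half of the best reduction. The extension to more factors appears in [3].

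Continuous greedy raises this ratio to $1-1/e$ [4], and a recent version tailored to tensor sampling approaches the same value [5]. One can do better by viewing each factor as an instance of maximum $k$-vertex cover. That problem can be approximated within about $0.929$, and its Unique Games hardness matches this value numerically [6–8]. None of these ratios gives a constant factor for the frame potential itself. The bounds for that cost in [2, 3, 9] depend on the data, and those in [9] also need sign conditions.

In this paper, we determine the best possible ratio for the reduction to within $0.002$, and the best possible constant for the frame potential exactly. Both designs exploit the fact that the matrix of squared inner products is positive semidefinite as well as nonnegative. This property lets us pass the $0.929$ barrier of general vertex cover instances.

## 2. Background and modeling

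### 2.1. Sampling on product graphs

Consider $R$ graphs with disjoint vertex sets $\mathcal V_i$ of sizes $N_i$. Put $\mathcal V=\bigcup_i\mathcal V_i$ and $N=\sum_iN_i$. A bandlimited signal on their product lies in the range of $\mathbf U_1\otimes\cdots\otimes\mathbf U_R$, where the $K_i\ge1$ columns of $\mathbf U_i$ are eigenvectors of the $i$th graph. The setting of [1] is $R=2$. Our algorithms accept arbitrary nonzero real or complex matrices $\mathbf U_i$, with entries that are rational up to a common scale.

We select sets $\mathcal L_i\subseteq\mathcal V_i$ and observe the signal on their Cartesian product. The design $\mathcal L=\bigcup_i\mathcal L_i$ is *feasible* if $|\mathcal L|=L$ and $|\mathcal L_i|\ge K_i$ for every $i$.

### 2.2. Frame potential

Let $\mathbf u_a$ be the row belonging to vertex $a$. The frame potential and its reduction are

$$
F(\mathcal L)=\prod_{i=1}^RF_i(\mathcal L_i),\qquad F_i(\mathcal L_i)=\sum_{a,b\in\mathcal L_i}|\langle\mathbf u_a,\mathbf u_b\rangle|^2,\qquad G(\mathcal S)=F(\mathcal V)-F(\mathcal V\setminus\mathcal S).
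$$

We write $F^*$ for the minimum of $F$ over feasible designs, and $G^*=F(\mathcal V)-F^*$. The guarantee of [1] is $G(\mathcal V\setminus\mathcal L)\ge G^*/2$.

## 3. Sampler design

We first fix a factor with $n$ vertices, of which $\ell$ are kept and $k=n-\ell$ are discarded. The matrix $W_{ab}=|\langle\mathbf u_a,\mathbf u_b\rangle|^2$ is positive semidefinite by the Schur product theorem. Discarding $\mathcal S$ lowers the potential of the factor by

$$
g(\mathcal S)=\sum_{a,b}W_{ab}\,\mathbb 1[a\in\mathcal S\text{ or }b\in\mathcal S].
$$

Our first candidate comes from the convex program

$$
\text{minimize}\quad \mathbf x^T\mathbf W\mathbf x+\sum_aW_{aa}x_a\qquad\text{subject to}\quad \mathbf x\in[0,1]^n,\quad\sum_ax_a=\ell,\tag{1}
$$

followed by pipage rounding [10]. Related convex relaxations have been used for scheduling [11] and minimum-similarity selection [12].

Our second candidate comes from a semidefinite relaxation of $\max g$. We use the preprocessing of Manurangsi [7] and the conditioning and Gaussian rounding of Raghavendra and Tan [6]. The improvement lies in the analysis. Let $\Phi$ be the standard normal distribution function, and define

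$$
\Gamma_\rho(y,y')=\Pr[\xi\le\Phi^{-1}(y),\ \xi'\le\Phi^{-1}(y')]
$$

for jointly Gaussian standard variables $\xi,\xi'$ with correlation $\rho$.

**Lemma 1.** *Let $X,X'$ be $\{0,1\}$-valued random variables with means $y,y'\in(0,1)$, correlation coefficient $\rho$, and $p=\mathbb E[XX']$. Then $|\Gamma_\rho(y,y')-yy'|\le|p-yy'|$. Moreover, with $\beta=0.0575$,*

$$
y+y'-\Gamma_\rho(y,y')\ \ge\ (1-\beta)(y+y'-p)+\beta\rho\sqrt{yy'}.\tag{2}
$$

*Proof.* See Appendix B.

The last term in (2) can be negative for an individual pair of vertices. However, its sum over all pairs, weighted by $\mathbf W$, is nonnegative. This use of semidefiniteness is in the spirit of Nesterov's $\pi/2$ theorem [13].

> **Algorithm 1: Factorwise design with budget allocation**
>
> 1. For each factor $i$ and each $K_i\le\ell\le N_i$, compute the two candidates of size $\ell$, as detailed in Appendix A.
> 2. Let $\mathcal L_{i,\ell}$ be the candidate with the smaller potential.
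> 3. Minimize $\prod_iF_i(\mathcal L_{i,\ell_i})$ subject to $\sum_i\ell_i=L$, by dynamic programming over the factor index and the budget used.
> 4. Return $\mathcal L=\bigcup_i\mathcal L_{i,\ell_i}$.

**Theorem 1.** *Algorithm 1 runs in polynomial time and returns a feasible design with*

$$
G(\mathcal V\setminus\mathcal L)\ge0.942\,G^*\qquad\text{and}\qquad F(\mathcal L)\le2^RF^*.
$$

*The first inequality holds with probability at least $1-2^{-N}$. The second always holds, even if only the deterministic candidates from (1) are used.*

*Proof.* See Appendix A.

The deterministic version solves at most $N$ convex quadratic programs, each on a single factor. The semidefinite step has a running time of very high polynomial degree, so its interest is theoretical.

## 4. Hardness results

We now show that Theorem 1 leaves almost no room for improvement. Write $\Lambda(\mu)=\Gamma_{-1/2}(\mu,\mu)$. With $t=\Phi^{-1}(1/3)$,

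$$
\Lambda(1/3)=\frac19-\frac1{2\pi}\int_0^{1/2}\frac{e^{-t^2/(1-s)}}{\sqrt{1-s^2}}\,ds\approx0.04673 .
$$

**Theorem 2.** *Fix $R\ge1$ and $\varepsilon>0$. The following hold even when the columns of every $\mathbf U_i$ are real orthonormal Laplacian eigenvectors of a weighted graph.*

1. *It is NP-hard to approximate $F^*$ within $2^R-\varepsilon$.*
2. *Under the Unique Games Conjecture, it is NP-hard to approximate $G^*$ within $1-\frac65\Lambda(1/3)+\varepsilon$. In particular, this holds for the ratio $0.944$.*

*Proof.* See Appendix C.

A proof of the Unique Games Conjecture [14] was announced in [15]. With that result, part 2 is also unconditional.

Part 1 builds on Feige's partition systems [16], which also give hardness for quadratic load costs in congestion games [17]. Part 2 uses the long-code method of [18, 19], which [8] applied to vertex cover. The additional difficulty here is that the weights must be squared inner products between the rows of a matrix with orthonormal columns. Lemma 2 in Appendix C supplies such matrices.

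## 5. Conclusions

The approximation threshold for the objective of [1] lies between $0.942$ and, under Unique Games, $0.944$. For the frame potential on two factors, the threshold is exactly $4$ unless $\mathrm P=\mathrm{NP}$. As in [1], these guarantees concern the frame potential and do not by themselves ensure that the sampled system has full rank. Closing the remaining gap and making the semidefinite design fast are open problems.

## Appendix A. Proof of Theorem 1

### A.1. The quadratic candidate

The indicator of an optimal $\ell$-set has value at most twice its potential in (1), since the diagonal terms are part of that potential. Convex quadratic programs are exactly solvable in polynomial time [20]. At an optimum $\mathbf x$ of (1), the function

$$
f(\mathbf x)=\sum_aW_{aa}x_a+\sum_{a\ne b}W_{ab}x_ax_b
$$

is therefore at most $2\min_{|\mathcal A|=\ell}F_i(\mathcal A)$.

If $\mathbf x$ is not integral, it has two fractional coordinates $a,b$. Along $\mathbf e_a-\mathbf e_b$, the second derivative of $f$ is $-4W_{ab}\le0$. Moving to the better endpoint of the feasible segment makes another coordinate integral and does not increase $f$. After at most $n$ moves we reach the indicator of an $\ell$-set, where $f=F_i$. This set has at most twice the minimum potential.

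### A.2. The semidefinite candidate

Assume $k\ge1$. Put $g^*=\max_{|\mathcal S|=k}g(\mathcal S)$, $\epsilon=10^{-4}$ and $t=\epsilon^{-8}$. We suppress the arbitrarily small errors of finite-precision computation, for which the final bound leaves slack.

*Preprocessing.* Let $\mathcal C$ consist of the $\min\{n,k+k/\epsilon\}$ vertices with the largest values $g(\{a\})$. We claim that some $k$-subset of $\mathcal C$ has value at least $(1-\epsilon)g^*$.

This is clear if $|\mathcal C|=n$. Otherwise, take an optimal $\mathcal S^*$ and let $\mathcal S_0=\mathcal S^*\cap\mathcal C$. Complete $\mathcal S_0$ to size $k$ with a uniformly random set $\mathcal T\subseteq\mathcal C\setminus\mathcal S_0$. Then

$$
g(\mathcal S_0\cup\mathcal T)=g(\mathcal S_0)+\sum_{a\in\mathcal T}g(\{a\})-2\sum_{a\in\mathcal S_0,\,b\in\mathcal T}W_{ab}-\sum_{a\ne b\in\mathcal T}W_{ab}.
$$

A vertex belongs to $\mathcal T$ with probability at most $\epsilon$, even given that another vertex does. The expected value is thus at least $(1-\epsilon)\big(g(\mathcal S_0)+\mathbb E\sum_{a\in\mathcal T}g(\{a\})\big)$. The choice of $\mathcal C$ and the subadditivity of $g$ prove the claim.

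*Relaxation.* Introduce binary variables $X_a$, with $X_a=0$ outside $\mathcal C$. The unknowns are mutually consistent distributions on all sets of at most $t+2$ variables. For each event $\mathcal E$ fixing at most $t$ variables, require

$$
\mathbb E\big[\mathbb 1_{\mathcal E}(1,\mathbf X)(1,\mathbf X)^T\big]\succeq0,\qquad\sum_a\mathbb E[\mathbb 1_{\mathcal E}X_a]\le k\Pr[\mathcal E].
$$

Maximize $\sum_{a,b}W_{ab}\,\mathbb E[X_a+X_b-X_aX_b]$. This is a semidefinite program of polynomial size, and its value is at least $(1-\epsilon)g^*$.

*Conditioning.* Choose $j$ uniformly from $\{0,\dots,t-1\}$. Then, $j$ times, choose a uniform $a\in\mathcal C$, sample $X_a$ from its current distribution, and condition on the outcome. This preserves the objective in expectation.

Conditioning on a nonconstant $X_a$ lowers the expected variance of $X_b$ by

$$
\operatorname{Cov}(X_a,X_b)^2/\operatorname{Var}(X_a)\ge4\operatorname{Cov}(X_a,X_b)^2.
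$$

The average variance starts at no more than $1/4$ and stays nonnegative. After $j$ steps, the average squared covariance on $\mathcal C\times\mathcal C$ therefore has expectation at most $1/(16t)$. Since $|\mathcal C|\le2k/\epsilon$,

$$
\mathbb E\sum_{a,b}|\operatorname{Cov}(X_a,X_b)|\le\frac{|\mathcal C|^2}{4\sqrt t}\le\epsilon^2k^2.\tag{3}
$$

*Rounding.* Let $y_a$ and $\rho_{ab}$ be the conditional means and correlations. For a constant variable, set $\rho_{aa}=1$ and its other correlations to zero. Then $\boldsymbol\rho\succeq0$. Draw $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\boldsymbol\rho)$ and put $\mathcal S=\{a:\xi_a\le\Phi^{-1}(y_a)\}$.

Lemma 1 applies to all pairs, including $a=b$, and its conclusions are immediate when a variable is constant. Because $\mathbf W\succeq0$, the Schur product theorem gives

$$
\sum_{a,b}W_{ab}\rho_{ab}\sqrt{y_ay_b}\ge0.
$$

Summing (2) with weights $W_{ab}$ now yields $\mathbb E\,g(\mathcal S)\ge(1-\beta)(1-\epsilon)g^*$.

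*Restoring the size.* We have $\sum_ay_a\le k$. By (3) and the first claim of Lemma 1, the conditional variance of $|\mathcal S|$ has expectation at most $\epsilon^2k^2$. Hence $\mathbb E(|\mathcal S|-k)_+\le\epsilon k$.

If $|\mathcal S|<k$, add arbitrary vertices. If $|\mathcal S|>k$, keep a random $k$-subset, whose expected value is at least $kg(\mathcal S)/|\mathcal S|$. This also shows that $g(\mathcal S)/|\mathcal S|\le g^*/k$, so the expected loss is at most $(|\mathcal S|-k)g^*/k$.

The final set has expected value at least $(1-\beta-2\epsilon)g^*=0.9423\,g^*$, and its value never exceeds $g^*$. It therefore reaches $0.942\,g^*$ with probability bounded below by a positive constant. The candidate is the complement of the best set from $O(N)$ repetitions. By a union bound, all candidates succeed with probability at least $1-2^{-N}$.

### A.3. Combining the factors

Let $\mathcal L^*$ be optimal. The output is at least as good as the union of the sets $\mathcal L_{i,|\mathcal L_i^*|}$. By A.1, this gives $F(\mathcal L)\le2^RF^*$.

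Next put $\gamma_i=1-F_i(\mathcal L_i^*)/F_i(\mathcal V_i)\in[0,1]$. The function $P(\alpha)=1-\prod_i(1-\alpha\gamma_i)$ is concave on $[0,1]$, and $P(0)=0$. By A.2,

$$
G(\mathcal V\setminus\mathcal L)\ge F(\mathcal V)P(0.942)\ge0.942\,F(\mathcal V)P(1)=0.942\,G^*.\qquad\blacksquare
$$

## Appendix B. Proof of Lemma 1

Write $\Gamma=\Gamma_\rho(y,y')$ and $\sigma=\sqrt{y(1-y)y'(1-y')}$, so that $p=yy'+\rho\sigma$. Expanding the two Gaussian indicators in Hermite polynomials and applying Cauchy–Schwarz gives $|\Gamma-yy'|\le|\rho|\sigma$. This is the first claim. The second is equivalent to

$$
\Gamma-p\le\beta\big(y+y'-p-\rho\sqrt{yy'}\big).\tag{4}
$$

For $\rho\ge0$, the left side is nonpositive. The right side is nonnegative because $y+y'-p\ge\max\{y,y'\}$. So let $\rho=-r=-e^{-\lambda}$. By continuity we may assume $0<r<1$.

**1. Change of variables.** Let $z=\ln\frac y{1-y}$, define $z'$ likewise, and put

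$$
\zeta=e^{(z+z')/2},\qquad\lambda_0=|z+z'|/2,\qquad\delta=|z-z'|/2,\qquad d=\cosh\delta-1.
$$

The probabilities of $X=X'=1$ and $X=X'=0$ are nonnegative, so $r\le\zeta\le1/r$. Thus $\lambda_0\le\lambda$. Also,

$$
\frac{y+y'-p+r\sqrt{yy'}}{\sigma}=2\cosh\delta+\zeta+r+r\sqrt{(1+e^z)(1+e^{z'})}\ge2+2d+3r+r^2.
$$

The derivative of $\Gamma_\rho$ in $\rho$ is the bivariate normal density at the two thresholds. Let $u$ and $v$ be half the sum and half the difference of these thresholds. Then $\Gamma-p=r\sigma(1-\kappa)$, where

$$
\kappa=\frac1r\int_0^r\frac{\exp\left(-\frac{u^2}{1-s}-\frac{v^2}{1+s}\right)}{2\pi\sigma\sqrt{1-s^2}}\,ds.
$$

It suffices to prove

$$
\kappa\ge w-2\beta d/r,\qquad\text{where }w=1-\beta(3+r+2/r).\tag{5}
$$

We may assume $w>0$.

**2. An elementary lower bound.** Let $\varphi=\Phi'$. The function $\varphi(\Phi^{-1}(y))-4\varphi(0)y(1-y)$ vanishes at $1/2$ and at $1$. Its derivative is concave on $[1/2,1)$ and vanishes at $1/2$. The function is therefore nonnegative there, and by symmetry on $(0,1)$. Consequently, $\Phi^{-1}(y)$ is an odd function of $z$ with Lipschitz constant $\sqrt{\pi/8}$. This gives

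$$
u^2\le\pi\lambda_0^2/8,\qquad v^2\le\pi\delta^2/8.
$$

Insert these bounds and $1/\sigma=2(\cosh\lambda_0+\cosh\delta)$ into the integral. The logarithmic derivative of the resulting integrand in $\lambda_0$ is at most $\tanh(\lambda_0/2)-\pi\lambda_0/4\le0$. We may thus replace $\lambda_0$ by $\lambda$.

For $s$ uniform on $[0,r]$, we have

$$
\mathbb E\left[-\tfrac12\ln(1-s^2)\right]\ge\frac{r^2}6,\qquad\mathbb E\frac1{1+s}\le\frac1{\sqrt{1+r}},\qquad\mathbb E\frac1{1-s}\le1+\frac{3-e}\lambda.
$$

The first bound follows from the power series and the second from Cauchy–Schwarz. For the third, substitute $\tau=(1-\mu)e^\mu$ and use the tangent bound $e^\lambda\ge\tau+\lambda e^\mu$:

$$
\mathbb E\frac1{1-s}-1=\int_0^1\frac{\tau\,d\tau}{e^\lambda-\tau}\le\frac1\lambda\int_0^1(1-\mu)\mu e^\mu\,d\mu=\frac{3-e}\lambda.
$$

Jensen's inequality now gives

$$
\kappa\ge H\,(1+\eta d)\,e^{-\gamma\delta^2},\tag{6}
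$$

where

$$
\eta=\frac1{1+\cosh\lambda}=\frac{2r}{(1+r)^2},\qquad\gamma=\frac\pi{8\sqrt{1+r}},\qquad H=\frac1{\pi\eta}\exp\left(\frac{r^2}6-\frac\pi8\big(\lambda^2+(3-e)\lambda\big)\right).
$$

**3. The bound $H\ge w$.** Regard $D=\ln H-\ln w$ as a function of $\lambda$ on the interval where $w>0$. Differentiation gives

$$
D'=\frac{1-r}{1+r}-\frac{r^2}3-\frac\pi8(2\lambda+3-e)+\frac{\beta(2/r-r)}w,\qquad D''\ge A(r)+B(r)-\frac\pi4,
$$

where $A(r)=\eta+2r^2/3$ is increasing and $B(r)=\beta(r+2/r)/w$ is decreasing. Evaluating at the endpoints gives these lower bounds.

| Range | $A$ | $B$ |
|---|---|---|
| $r\le0.3$ | $0$ | $0.93$ |
| $0.3\le r\le0.5$ | $0.41$ | $0.45$ |
| $0.5\le r\le1$ | $0.61$ | $0.26$ |

Hence $D''\ge0.07$. At $r=4/9$ we have $\ln H\approx-0.60653$, $\ln w\approx-0.61029$ and $D'\approx0.00054$. In particular, $D>0.003$ and $|D'|<0.001$ there. Strong convexity yields $D\ge0.003-0.001^2/0.14>0$ on the whole interval.

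**4. Unequal means.** Put $c=\gamma^2/\eta=\pi^2(1+r)/(128r)$. Since $\eta\le1/2$, we have $1+\eta d\le\cosh^2(\delta/2)$. By the arithmetic–geometric mean inequality,

$$
\frac{\partial}{\partial\delta}\big[\ln(1+\eta d)+cd\big]=\sinh\delta\left(\frac\eta{1+\eta d}+c\right)\ge4\gamma\sinh(\delta/2)\ge2\gamma\delta.
$$

Integrating from $0$ and using (6), we obtain $\kappa\ge we^{-cd}\ge w-wcd$. Finally, $w\le1-6\beta$, so

$$
wc\le\frac{0.655\,\pi^2}{64r}<\frac{2\beta}r.
$$

This proves (5). $\blacksquare$

## Appendix C. Proof of Theorem 2

### C.1. From tuples to eigenvectors

An *$h$-system* is a list of $h$-tuples over a finite set of items, in which every item occurs equally often. For a function $x$ from the items to $[0,1]$, let $\bar x$ be its mean. With $e$ a uniformly random tuple, define

$$
\Psi(x)=\frac1{h^2}\,\mathbb E_e\Big[\sum_jx(e_j)+\sum_{j\ne j'}x(e_j)x(e_{j'})\Big].
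$$

The function $\Psi$ is nondecreasing. Raising $x$ so that its mean grows by $\epsilon$ raises $\Psi$ by at most $2\epsilon$.

**Lemma 2.** *Fix $h\ge2$ and $0<\epsilon<1$. From an $h$-system one can construct, in polynomial time, a real $N_0\times K$ matrix $\mathbf U$ of orthonormal Laplacian eigenvectors with $(1-\epsilon)N_0/h\le K\le N_0/h$. The number of items divides $N_0$, and the frame potential $F_0$ of $\mathbf U$ has the following properties.*

1. *For every binary $x$, some set of $\bar xN_0$ rows has potential $K\Psi(x)$.*
2. *For every row set $\mathcal A$, some $x$ with $\bar x=|\mathcal A|/N_0$ satisfies $F_0(\mathcal A)\ge K(\Psi(x)-3\epsilon)$.*

*Proof.* We first make the entries of each tuple distinct. Replace each item by $J=\max\{h,\lceil1/\epsilon\rceil\}$ copies, and each tuple by all its versions with distinct copy indices. Lifting $x$ to the copies preserves $\bar x$ and $\Psi$. Averaging a function over the copies preserves its mean and changes $\Psi$ by at most $1/J$, since two independent indices coincide with probability $1/J$. It remains to prove the lemma for the new system with error $2\epsilon$.

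Suppose each item now occurs $D_0$ times. Let $D'$ be the least power of two exceeding $D_0/\epsilon$. Repeat the list so that the common number $D$ of occurrences satisfies $(1-\epsilon)D'\le D<D'$. There are then $n$ items and $m$ tuples, with $nD=hm$.

Let $q$ be the least power of two exceeding $\max\{n,m,D/\epsilon\}$. Label the items, and separately the tuples, by distinct nonzero elements of $\mathbb F_q$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. For each item $a$, take $D$ nonconstant columns $H_a(\cdot,e)$ of the Sylvester–Hadamard matrix of order $D'$, indexed by the tuples $e\ni a$.

The rows of $\mathbf U$ are indexed by $(a,i,c,s)$ and its columns by $(e,\xi,\upsilon)$, where $i\in[D']$ and $c,s,\xi,\upsilon\in\mathbb F_q$. Set

$$
U_{(a,i,c,s),(e,\xi,\upsilon)}=\frac{H_a(i,e)\,\chi(s\xi)}{\sqrt{hD'q}}\quad\text{if }a\in e\text{ and }\upsilon=ae\xi+c,
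$$

and let all other entries be zero. Placing characters on lines is a known way to build mutually unbiased bases [21]. Here the slopes $ae$ also decorrelate different tuples. We have $K=mq^2$ and $N_0=nD'q^2=hKD'/D$.

Let $\mathbf U_a$ be the block of rows of item $a$. Summing over $i$, $s$ and $c$ gives $\mathbf U_a^T\mathbf U_a=\boldsymbol\Pi_a/h$, where $\boldsymbol\Pi_a$ is the coordinate projection onto the columns with $e\ni a$. Hence $\mathbf U^T\mathbf U=\mathbf I$. Selecting the blocks with $x(a)=1$ gives potential $\|\sum_ax(a)\boldsymbol\Pi_a/h\|_F^2=K\Psi(x)$, which proves property 1.

The chosen Hadamard columns sum to zero, so $\mathbf U^T\mathbf 1=\mathbf 0$. The matrix $N_0\mathbf I-\mathbf 1\mathbf 1^T-\mathbf U\mathbf U^T$ thus has zero row sums and nonpositive off-diagonal entries. It is a graph Laplacian, and the columns of $\mathbf U$ are eigenvectors with eigenvalue $N_0-1$.

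For property 2, let $x(a)$ be the fraction of block $a$ that lies in $\mathcal A$. Every row has squared norm $D/(hD')$. The diagonal terms of $F_0(\mathcal A)$ therefore contribute

$$
K\bar xD/(hD')\ge K(\bar x/h-\epsilon).
$$

We drop the other terms within a block, which are nonnegative. Rows $(a,i,c,s)$ and $(b,i',c',s')$ with $a\ne b$ have inner product

$$
\frac1{hD'q}\sum_{e\ni a,b}H_a(i,e)H_b(i',e)\,\chi\!\left(\frac{(s+s')(c+c')}{(a+b)e}\right).
$$

Expand its square as a sum over $e,e'$, and sum over the selected rows. Let $n_{ab}\le D$ count the tuples containing both $a$ and $b$. The terms with $e=e'$ contribute exactly

$$
\frac{q^2}{h^2}\sum_{a\ne b}n_{ab}\,x(a)x(b)=K\big(\Psi(x)-\bar x/h\big).
$$

For fixed $a,b,i,i'$ and $e\ne e'$, the characters multiply to $\chi(\theta(s+s')(c+c'))$, where $\theta=(1/e+1/e')/(a+b)\ne0$. As a matrix indexed by $(c,s)$ and $(c',s')$, this is the character table of $\mathbb F_q^2$ up to row and column signs. Its spectral norm is $q$, so its sum over any submatrix has magnitude at most $q^3$. All terms with $e\ne e'$ together have magnitude at most

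$$
\frac q{h^2}\sum_{a\ne b}n_{ab}^2\le qDm\le\epsilon K.
$$

Adding the three contributions proves property 2. $\square$

### C.2. Hardness for the frame potential

A *projection game* is a bipartite graph with sides $V$ and $W$ and a map $\pi_{vw}:[h]\to[r]$ on each edge. A labeling satisfies the edge if $\pi_{vw}$ sends the label of $w$ to the label of $v$. We use the following standard fact.

*For every $s>0$ there are constants $h,r$ for which it is NP-hard to distinguish fully satisfiable games from games in which at most a fraction $s$ of the edges can be satisfied. This holds for biregular graphs and maps whose fibers all have size $h/r$.*

It follows from the gap version of 3-coloring on 5-regular graphs [22], by applying parallel repetition [23] to the edge-versus-vertex game. That game has six and three labels and two-to-one maps.

Fix a small $\delta>0$, and put $M=2/\delta^3$ and $s=\delta/M^2$. The items are the pairs $(w,i)\in W\times[h]$. To form a tuple, choose $v\in V$ and, independently for each $b\in[r]$, a neighbor $w_b$. List all $(w_b,i)$ with $\pi_{vw_b}(i)=b$. Enumerating these choices gives an $h$-system of polynomial size.

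If the game is satisfiable, the indicator $x$ of a satisfying labeling meets every tuple exactly once. Then $\bar x=1/h$ and $h^2\Psi(x)=1$.

Suppose instead that at most a fraction $s$ can be satisfied, and let $x$ have mean $1/h$. Define

$$
m_w=\sum_ix(w,i),\qquad X_{vw}(b)=\sum_{i:\,\pi_{vw}(i)=b}x(w,i).
$$

Let $m_v$, $X_v$ and $\zeta_v$ be the averages, over the neighbors $w$ of $v$, of $m_w$, $X_{vw}$ and $\sum_ix(w,i)(1-x(w,i))$, respectively. Independence of the $w_b$ gives

$$
h^2\Psi(x)=\mathbb E_v[m_v^2+\Delta_v],\qquad\Delta_v=\mathbb E_w\|X_{vw}\|^2-\|X_v\|^2+\zeta_v\ge0.
$$

We claim that $h^2\Psi(x)\ge2-5\delta$. Since $\mathbb E\,m_v=1$, we may assume $1\le\mathbb E\,m_v^2\le2$.

Call $w$ *heavy* if $m_w>M$. Call $v$ *bad* if more than a fraction $\delta$ of its neighbors are heavy. By Markov's inequality, at most a fraction $\delta^2/2$ of $V$ is bad. Cauchy–Schwarz then gives $\mathbb E[m_v\mathbb 1_{v\text{ bad}}]\le\delta$.

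Put $Y_v=\mathbb E_w[X_{vw}\mathbb 1_{w\text{ not heavy}}]$. Give each non-heavy $w$ the label $i$ with probability at least $x(w,i)/M$. Independently, give each $v$ the label $b$ with probability at least $Y_v(b)/M$. The expected satisfied fraction is at least $\mathbb E\|Y_v\|^2/M^2$, so $\mathbb E\|Y_v\|^2\le\delta$.

If $v$ is not bad, Cauchy–Schwarz gives $\|X_v\|^2\le2\|Y_v\|^2+2\delta\,\mathbb E_w\|X_{vw}\|^2$. Since $\mathbb E_w\|X_{vw}\|^2+\zeta_v\ge m_v$, we obtain $\Delta_v\ge(1-2\delta)m_v-2\|Y_v\|^2$. Consequently,

$$
h^2\Psi(x)\ge1+(1-2\delta)(1-\delta)-2\delta\ge2-5\delta.
$$

Apply Lemma 2 with $\epsilon=\delta/(5h^2)$. Use its matrix for all $R$ factors, and set $L=RN_0/h$. In the satisfiable case, $F^*\le(K/h^2)^R$. In the other case, a feasible design keeps at least $K\ge(1-\epsilon)N_0/h$ rows in each factor. Property 2, after raising the mean of $x$ to $1/h$ if necessary, gives

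$$
F^*\ge(2-6\delta)^R(K/h^2)^R.
$$

Taking $\delta$ small proves part 1.

### C.3. Hardness for the reduction

We use the Unique Games Conjecture in its standard biregular form. For every $s>0$, there is an $r$ for which the following is NP-hard: given a game whose maps are bijections of $[r]$, distinguish value at least $1-s$ from value at most $s$.

We also use [19, Theorem 3.1]. For $f:\mathbb Z_3^r\to[0,1]$, let $I_b^{\le k}(f)$ be the squared Fourier mass on characters that involve coordinate $b$ and at most $k$ coordinates in total. These influences are convex in $f$ and sum to at most $k$. Applied to the random walk on a triangle, the theorem reads as follows.

*For every $\delta>0$ there are $\tau>0$ and $k$, independent of $r$, such that $\max_bI_b^{\le k}(f)<\tau$ implies*

$$
\mathbb E[f(\omega)f(\omega+\nu)]\ge\Lambda(\mathbb Ef)-\delta,\tag{7}
$$

*where $\omega\in\mathbb Z_3^r$ and $\nu\in\{1,2\}^r$ are independent and uniform.*

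The items are now the elements of $W\times\mathbb Z_3^r$. Choose $v$, three independent neighbors $w_0,w_1,w_2$, and $\omega,\nu$ as above. Form the triple with entries $(w_j,(\omega+j\nu)\circ\pi_{vw_j})$. Enumerating the choices gives a 3-system. For a function $y$ with mean $1/3$, let $Q(y)$ be the expected product of its values at two different positions of a random triple. Then

$$
1-\Psi(1-y)=\tfrac59-\tfrac23Q(y).\tag{8}
$$

Suppose a labeling satisfies a fraction $1-s$ of the edges. Let $y(w,\omega)$ indicate that $\omega$ vanishes at the label of $w$. Then $\bar y=1/3$. Two entries reached by satisfied edges cannot both have value one, so $Q(y)\le2s$.

Suppose instead that the game has value at most $s$, and let $y$ be any $[0,1]$-valued function with mean $1/3$. Put $f_v(\omega)=\mathbb E_w\,y(w,\omega\circ\pi_{vw})$. Then $Q(y)=\mathbb E[f_v(\omega)f_v(\omega+\nu)]$.

If $I_b^{\le k}(f_v)\ge\tau$ for some $b$, label $v$ by one such $b$. By convexity, at least a fraction $\tau/2$ of its neighbors $w$ have influence at least $\tau/2$ for $y(w,\cdot)$ at coordinate $\pi_{vw}^{-1}(b)$. Each $w$ has at most $2k/\tau$ coordinates with that much influence. Labeling $w$ by a random one shows that such $v$ form a fraction at most $4ks/\tau^2$ of $V$. Choose $s\le\delta$ so small that this fraction is at most $\delta$.

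The function $\Lambda$ is convex, since $\Lambda'(\mu)=2\Phi(\sqrt3\,\Phi^{-1}(\mu))$ is increasing. Averaging (7) therefore gives $Q(y)\ge\Lambda(1/3)-2\delta$.

For $R=1$, apply Lemma 2 with $L=2N_0/3$. By (8), up to arbitrarily small errors, $G^*/K$ is at least $\frac59$ in the first case and at most $\frac59-\frac23\Lambda(1/3)$ in the second. The ratio of these values is $1-\frac65\Lambda(1/3)$.

For $R>1$, let each further factor be the $K'\times K'$ identity matrix with a zero row appended. Its columns are Laplacian eigenvectors of an edgeless graph. Increase $L$ by $(R-1)(K'+1)$. A feasible design keeps at least $2N_0/3$ rows of the first factor and at least a fraction $1-1/K'$ of the potential of each further factor. Keeping all rows of the further factors is feasible. For large $K'$, the gap is thus preserved up to an arbitrarily small error. $\blacksquare$
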